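# Games on Bounded Sets That Are Lipschitz Monotone up to Unknown Player-Wise Factors: Dimension-Free Rates and the Role of Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** The equilibria of a game do not move when each player's gradient is multiplied by its own positive, state-dependent factor. Monotonicity, pseudo-monotonicity and the Minty condition, however, can all be lost. We solve problems obtained in this way from a Lipschitz monotone operator, on a product of bounded closed convex sets in Hilbert spaces, without knowing the factors. Accuracy is measured by the normalized gap function of the hidden operator, and the bounds are independent of the dimension and the number of players. If the hidden operator has a Lipschitz derivative, a method with random inertial coefficients reaches expected accuracy $\varepsilon$ in $O(\varepsilon^{-6}\log^7(1/\varepsilon))$ iterations for arbitrary factors. Each player observes only the direction of its own gradient. On boxes, removing the inertia gives the Frank–Wolfe method with a constant step $\gamma$. We prove that its worst-case limiting accuracy has exact order $1/\log(1/\gamma)$, even for linear operators. If the factors are Lipschitz and bounded away from zero, an anchored extra-gradient method attains the optimal order $1/N$.

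**Keywords:** ordinally monotone equilibrium problems; inertial methods; extra-gradient method; Nash–Cournot model; Hilbert spaces

## 1. Introduction

Equilibrium problems provide a common language for variational inequalities, saddle point problems and non-cooperative games. The extra-gradient method [2] and its sub-gradient version [3] were designed for monotone problems, and much effort has gone into weakening that assumption. Rehman et al. [1] study an inertial version for pseudo-monotone bifunctions and report that inertia improves its numerical performance.

Two examples in [1] depart from monotonicity in different ways. In their Example 4, a monotone operator is multiplied by $5-\|u\|$, a factor that depends on the state and is common to all coordinates. In the Nash–Cournot model of their Example 1, the slopes of the price functions act as constant factors that differ from firm to firm. Combining the two gives

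$$G_i(u)=\frac{A_i(u)}{w_i(u)},\qquad A\ \text{monotone},\qquad w_i(u)>0, \tag{1}$$

where only $G$ is observed. This happens whenever the players of a monotone game evaluate their payoffs through different utility functions with positive derivatives. The equilibria are unchanged, but the extra-gradient method can fail (Section 5.2). We ask whether such problems can still be solved efficiently.

The usual generalizations of monotonicity do not cover (1). Rosen's theory [4] permits constant weights, and pseudo-monotonicity permits a common variable factor. The complexity results in [5,6] rest on the Minty condition, which (1) can violate. The hidden monotone games of [7] are obtained by transforming strategies rather than payoffs. The recent polynomial-time results for network Cournot competition in [8] proceed by proving monotonicity of the observed operator.

The closest earlier work concerns the Frank–Wolfe method, or generalized fictitious play [9], which is unaffected by the factors in (1). The gap function decreases along its continuous-time version [10]. In finite dimensions this leads to qualitative convergence through the theory in [11], and we claim no novelty for that fact. Polynomial rates are known under strong convexity assumptions [12], or after a smoothing that uses the magnitudes of the gradients [13]. Fictitious play itself can be very slow [14].

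We prove three bounds for products of bounded closed convex sets. Let $D$ be the diameter of the feasible set and $L$ a Lipschitz constant of $A$. In Theorem 1, $L$ also controls the size of $A$ and the variation of $A'$.

| Result | Hidden operator | Multipliers $w_i$ | Gap after $N$ iterations, divided by $LD^2$ |
|---|---|---|---|
| Theorem 1 | Lipschitz derivative | arbitrary | $O(N^{-1/6}\log^{7/6}N)$ in expectation, with parameters tuned to $N$ |
| Theorem 2 | Lipschitz | arbitrary | $O(1/\log(1/\gamma))$ for step $\gamma$, plus a geometrically decaying term |
| Theorem 3 | Lipschitz | in $[1,\kappa]$, with concave modulus $\omega$ | $\kappa/N+2\omega(2D/N)$ |

We know of no earlier dimension-free bound for the class (1). Theorem 4 shows that the logarithm in Theorem 2 is sharp for linear operators on boxes. On those problems, the methods of Theorems 1 and 2 differ only by the inertial term. Random inertia therefore turns a logarithmic worst-case guarantee into a polynomial one.

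The random extrapolation is related to sampled fictitious play, which Li and Tewari [15] analyzed through anti-concentration. We also use a summation inequality familiar from AdaGrad [16]. For constant multipliers, the method of Theorem 3 is a variant of the anchored extra-gradient method [17], analyzed with a smoothed gap in the spirit of [18].

Section 2 contains definitions and auxiliary results. Section 3 treats arbitrary multipliers, with and without inertia. Section 4 treats uniformly continuous multipliers, and Section 5 gives examples and the lower bound.

## 2. Preliminaries

Let $\mathbb E=\prod_i\mathbb E_i$ be a finite product of separable real Hilbert spaces. Let $K=\prod_iK_i$, where each $K_i\subset\mathbb E_i$ is closed and convex with diameter $D_i\in(0,\infty)$. Put $D^2=\sum_iD_i^2$. The metric projection onto $K$ is $P_K$. The letter $C$ denotes absolute constants, which may change from line to line.

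For $G:K\to\mathbb E$, we consider the equilibrium problem with bifunction $f(u,v)=\langle G(u),v-u\rangle$:

$$\text{find }u^*\in K\text{ such that }f(u^*,v)\ge0\text{ for all }v\in K.$$

Its solution set is denoted by $VI(G,K)$.

**Definition 1.** *The operator $G$ is ordinally monotone if there are functions $w_i:K\to(0,\infty)$ such that the operator $A$ with components $A_i=w_iG_i$ satisfies*
$$\langle A(u)-A(v),u-v\rangle\ge0\qquad\text{for all }u,v\in K.$$
*The associated gap function is*
$$\operatorname{Gap}(u)=\max_{v\in K}\langle A(u),u-v\rangle .$$

**Remark 1.** Suppose that $A_i=\nabla_i\theta_i$, where the cost $\theta_i$ is convex in $u_i$. Then $\operatorname{Gap}(u)$ bounds the sum of the players' gains from unilateral deviations. Replacing $\theta_i$ by $\varphi_i\circ\theta_i$, with $\varphi_i'>0$, gives (1) with $w_i=1/\varphi_i'(\theta_i)$.

**Assumption 1.** *Throughout, $G$ is ordinally monotone and $(A_1)$ holds. The other conditions are imposed only where stated.*

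$(A_1)$ *$A$ is $L$-Lipschitz on $K$, with $L>0$.*

$(A_2)$ *$A$ is the restriction of a map that is Fréchet differentiable near $K$, and for $u,v\in K$,*
$$\|A(u)\|\le LD,\qquad\|A'(u)\|\le L,\qquad\|A'(u)-A'(v)\|\le\tfrac LD\|u-v\|.$$

$(A_3)$ *On $K$ we have $1\le w_i\le\kappa$ and $|w_i(u)-w_i(v)|\le\omega(\|u-v\|)$, where $\omega$ is concave, continuous and non-decreasing, with $\omega(0)=0$.*

If $A$ has a Lipschitz derivative, then $(A_2)$ holds after enlarging $L$.

**Lemma 1.**

(i) *$VI(G,K)=VI(A,K)\neq\emptyset$.*

(ii) *If $u_n\in K$ and $\operatorname{Gap}(u_n)\to0$, then every weak cluster point of $\{u_n\}$ is a solution.*

(iii) *If $A$ is $\mu$-strongly monotone, then $\mu\|u-u^*\|^2\le\operatorname{Gap}(u)$ for $u\in K$.*

**Proof.** Since $K$ is a product, $u$ is a solution exactly when $\langle G_i(u),v_i-u_i\rangle\ge0$ for all $i$ and $v_i\in K_i$. Positive factors do not affect these inequalities. Existence for a continuous monotone operator on a bounded closed convex set is classical [19].

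Monotonicity gives $\langle A(v),u_n-v\rangle\le\operatorname{Gap}(u_n)$. A weak cluster point $z$ therefore satisfies $\langle A(v),z-v\rangle\le0$ for all $v\in K$. Taking $v=z+\tau(y-z)$ and letting $\tau\downarrow0$ proves (ii). Finally, $\mu\|u-u^*\|^2\le\langle A(u)-A(u^*),u-u^*\rangle\le\operatorname{Gap}(u)$. □

We use the following case of the Carbery–Wright inequality [20, Theorem 8]. If $q$ is a real polynomial of degree at most two and $\xi$ is a log-concave random vector in $\mathbb R^k$, then

$$(\mathrm E|q(\xi)|)^{1/2}\,\mathrm P(|q(\xi)|\le r^2)\le Cr\qquad(r>0),$$

with $C$ independent of $k$.

**Lemma 2.** *Let $Z=x_0+\sum_{j=1}^k\eta_jx_j$, where the $x_j$ belong to a Hilbert space and the $\eta_j$ are independent and uniform on $[-\frac13,\frac13]$. Put $s^2=\sum_{j\ge1}\|x_j\|^2$. For $\delta>0$ and $\lambda\ge2$,*
$$\mathrm E\min\Big\{1,\frac{\lambda\delta}{\|Z\|}\Big\}\le\frac1\lambda+C\lambda\log\lambda\,\frac{\delta}{\sqrt{\delta^2+s^2}}.$$

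Here and below, such a minimum equals $1$ when its denominator vanishes.

**Proof.** The polynomial $\|Z\|^2$ has mean at least $s^2/27$. Since probabilities are at most one, the preceding inequality gives $\mathrm P(\|Z\|\le r)\le Cr/\sqrt{r^2+s^2}$. The expectation is therefore at most

$$\frac1\lambda+\int_{1/\lambda}^1\mathrm P(\|Z\|\le\lambda\delta/\tau)\,d\tau\le\frac1\lambda+\frac{C\lambda\delta}{\sqrt{\delta^2+s^2}}\int_{1/\lambda}^1\frac{d\tau}\tau.\qquad□$$

## 3. A Randomized Inertial Method and Its Convergence Analysis

### 3.1. The method with inertia

In the following method, each player needs only the direction of its own gradient. For a player who chooses a number, this is just a sign. The random coefficients are shared by all players.

**Algorithm 1** (Randomized inertial method).

**Initialization:** Choose $u_0\in K$ and an integer $\lambda\ge2$. Set $\gamma=\lambda^{-6}$ and $m=\lambda^4$. Define
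$$Y_i(a)=P_{K_i}\Big(u_{0,i}-\lambda D_i\frac a{\|a\|}\Big)\quad(a\ne0),\qquad Y_i(0)=u_{0,i}.$$

**Step 1:** Put $b=m\lfloor n/m\rfloor$. Draw new independent coefficients $\vartheta_{n,j}$, uniform on $[-\frac13,\frac13]$, and set
$$t_n=u_n+\sum_{j=b}^{n-1}\vartheta_{n,j}(u_{j+1}-u_j).$$

**Step 2:** Compute
$$v_{n,i}=Y_i(G_i(t_n)),\qquad u_{n+1}=u_n+\gamma(v_n-u_n).$$
Increase $n$ by one and return to Step 1.

Write $Y=(Y_i)$ and $d_n=u_{n+1}-u_n$. Positive factors do not affect $Y_i$, so $v_n=Y(A(t_n))$. We first check that the extrapolated points are feasible.

**Lemma 3.** *Let $b\le n\le b+m$ and $|\vartheta_j|\le\frac13$. Then $t=u_n+\sum_{j=b}^{n-1}\vartheta_jd_j$ belongs to $K$, and $\|t-u_b\|\le2\gamma mD$.*

**Proof.** We have $t=u_b+\gamma\sum_{j=b}^{n-1}(1+\vartheta_j)(v_j-u_j)$, which gives the distance bound. Each $u_j$ is a convex combination of $u_b,v_b,\dots,v_{j-1}$ in which every $v_l$ has weight at most $\gamma$. Hence $t$ is an affine combination of $u_b,v_b,\dots,v_{n-1}$. The weight of each $v_l$ is at least $\gamma(\frac23-\frac43\gamma m)$, and that of $u_b$ is at least $1-\frac43\gamma m$. These numbers are positive because $\gamma m\le\frac14$. □

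For the rest of this subsection, assume $(A_2)$. By translation and scaling, we may take $u_0=0$ and $L=D=1$ in the proofs. Define

$$h_i(a)=\max_{y\in K_i}\Big\{-\langle a,y\rangle-\frac{\|a\|\,\|y\|^2}{2\lambda D_i}\Big\},\qquad h(a)=\sum_ih_i(a_i).$$

Completing the square shows that the maximum is attained at $Y_i(a)$.

**Lemma 4.** *The function $h$ is $2$-Lipschitz and satisfies $h(a)\le-\langle a,Y(a)\rangle$. For $u\in K$,*
$$0\le\operatorname{Gap}(u)-\langle A(u),u\rangle-h(A(u))\le1/\lambda. \tag{2}$$
*For $a,e\in\mathbb E_i$,*
$$h_i(a+e)\le h_i(a)-\langle e,Y_i(a)\rangle+D_i\|e\|\Big(\frac1\lambda+\min\Big\{1,\frac{2\lambda\|e\|}{\|a\|}\Big\}\Big). \tag{3}$$

**Proof.** On $K_i$ we have $\|y\|\le D_i$ and $0\le\|y\|^2/(2\lambda D_i)\le D_i/(2\lambda)$. Together with $\sum_iD_i\|a_i\|\le\|a\|$ and $\|A(u)\|\le1$, this proves the first three assertions.

Using $Y_i(a+e)$ as a competitor in the definition of $h_i(a)$ gives
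$$h_i(a+e)-h_i(a)\le-\langle e,Y_i(a+e)\rangle+D_i\|e\|/\lambda.$$
Since projections are nonexpansive, we also have
$$\|Y_i(a+e)-Y_i(a)\|\le D_i\min\{1,2\lambda\|e\|/\|a\|\}.$$
These two inequalities imply (3). □

The last term in (3) is large when a player's gradient is close to zero. The random extrapolation makes this event unlikely, on the scale of that player's own recent gradient changes.

**Lemma 5.** *Put $W_n=\mathrm E[\langle A(u_n),u_n\rangle+h(A(u_n))]$. If $b$ is a multiple of $m$, then*
$$W_{b+m}\le(1-\gamma)^mW_b+C\gamma m\,\frac{\log\lambda}\lambda .$$

**Proof.** Let $M=A'(u_b)$. For $y,y'\in K$, apply monotonicity to $u_b+\tau(y-u_b)$ and $u_b+\tau(y'-u_b)$. Dividing by $\tau^2$ and letting $\tau\downarrow0$ gives

$$\langle M(y-y'),y-y'\rangle\ge0. \tag{4}$$

If $x,x'\in K$ are within $2\gamma m$ of $u_b$, then $(A_2)$ gives

$$\|A(x')-A(x)-M(x'-x)\|\le2\gamma m\|x'-x\|. \tag{5}$$

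Take auxiliary variables $\eta_b,\dots,\eta_{b+m-1}$, uniform on $[-\frac13,\frac13]$ and independent of each other and of the algorithm. For $b\le n\le b+m$, set

$$z_n=\sum_{j=b}^{n-1}\eta_jd_j,\qquad a_n=A(u_n+z_n),\qquad\Phi_n=\langle A(u_n),u_n\rangle+h(a_n).$$

By Lemma 3, inequality (5) applies to all the points $u_n$ and $u_n+z_n$. Moreover, $\|d_n\|\le\gamma$ and $\mathrm E\|z_n\|\le\gamma\sqrt m$.

*One iteration.* Fix $b\le n<b+m$ and write

$$\tilde v_n=Y(a_n),\qquad\delta_{n,i}=\|(Md_n)_i\|,\qquad X_n=\sum_iD_i\delta_{n,i}\min\Big\{1,\frac{\lambda\delta_{n,i}}{\|a_{n,i}\|}\Big\}.$$

By (5),

$$\langle A(u_{n+1}),u_{n+1}\rangle-\langle A(u_n),u_n\rangle\le\langle A(u_n),d_n\rangle+\langle Md_n,u_n\rangle+3\gamma^2m$$

and

$$\|a_{n+1}-a_n-(1+\eta_n)Md_n\|\le3\gamma^2m.$$

Lemma 4 and the bound $\sum_iD_i\delta_{n,i}\le\gamma$ now give

$$\Phi_{n+1}-\Phi_n\le\langle A(u_n),d_n\rangle+\langle Md_n,u_n-(1+\eta_n)\tilde v_n\rangle+C\big(\gamma^2m+\gamma/\lambda+X_n\big). \tag{6}$$

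Condition on the random choices made by the algorithm before iteration $n$. Then $v_n$ and $\tilde v_n$ are independent and identically distributed, with a common mean $\bar v\in K$. The variable $\eta_n$ is independent of both and has mean zero. The second term on the right of (6) thus has conditional mean

$$-\gamma\langle M(\bar v-u_n),\bar v-u_n\rangle\le0,$$

by (4). For the first term, Lemma 4 gives $\Phi_n\le\langle A(u_n),u_n-\tilde v_n\rangle+\|z_n\|$. Hence

$$\mathrm E\langle A(u_n),d_n\rangle=-\gamma\,\mathrm E\langle A(u_n),u_n-\tilde v_n\rangle\le-\gamma\,\mathrm E\Phi_n+\gamma^2\sqrt m.$$

Since $\gamma m=\lambda^{-2}$, we obtain

$$\mathrm E\Phi_{n+1}\le(1-\gamma)\mathrm E\Phi_n+C(\gamma/\lambda+\mathrm EX_n). \tag{7}$$

*The error terms.* Put $Z_n=A(u_n)+Mz_n$ and $\epsilon_n=a_n-Z_n$. By (5),
$$\mathrm E\|\epsilon_n\|\le2\gamma^2m^{3/2}=2\gamma.$$
Dropping the indices $n,i$, we claim that

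$$\delta\min\Big\{1,\frac{\lambda\delta}{\|a\|}\Big\}\le2\delta\min\Big\{1,\frac{\lambda\delta}{\|Z\|}\Big\}+\frac{\|\epsilon\|}\lambda. \tag{8}$$

This is immediate if $\|\epsilon\|\ge\lambda\delta$. Otherwise $\max\{\lambda\delta,\|Z\|\}\le2\max\{\lambda\delta,\|a\|\}$, which also implies (8).

Now condition on the entire run of the algorithm and apply Lemma 2 to $Z_{n,i}$. With terms for which $\delta_{n,i}=0$ omitted, (8) gives

$$\mathrm EX_n\le\frac{C\gamma}\lambda+C\lambda\log\lambda\ \mathrm E\sum_i\frac{D_i\delta_{n,i}^2}{\big(\sum_{j=b}^n\delta_{j,i}^2\big)^{1/2}}.$$

The inequality $(y-x)/\sqrt y\le2(\sqrt y-\sqrt x)$ makes the sums over $n$ telescope. By the Cauchy–Schwarz inequality,

$$\sum_{n=b}^{b+m-1}\sum_i\frac{D_i\delta_{n,i}^2}{\big(\sum_{j=b}^n\delta_{j,i}^2\big)^{1/2}}\le2\sum_iD_i\Big(\sum_{n=b}^{b+m-1}\delta_{n,i}^2\Big)^{1/2}\le2\gamma\sqrt m.$$

Because $\sqrt m=\lambda^2$, it follows that $\sum_n\mathrm EX_n\le C\gamma m(\log\lambda)/\lambda$.

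Finally, $\mathrm E\Phi_b=W_b$ and $W_{b+m}\le\mathrm E\Phi_{b+m}+2\gamma\sqrt m$. Iterating (7) completes the proof. □

**Theorem 1.** *Assume $(A_1)$ and $(A_2)$, with arbitrary positive multipliers $w_i$. If $N$ is a multiple of $m$, then Algorithm 1 satisfies*
$$\mathrm E\operatorname{Gap}(u_N)\le LD^2\Big(e^{-N/\lambda^6}+C\,\frac{\log\lambda}\lambda\Big).$$
*In particular, for $0<\varepsilon\le\frac12$ and a suitable $\lambda$, the expected gap is at most $\varepsilon LD^2$ after $O(\varepsilon^{-6}\log^7(1/\varepsilon))$ iterations.*

**Proof.** In the normalization above, $W_0\le1$. Also $1-(1-\gamma)^m\ge\gamma m/2$. Lemma 5 therefore gives $W_N\le(1-\gamma)^N+C(\log\lambda)/\lambda$, and (2) proves the estimate. For the last assertion, take $\lambda$ of order $\varepsilon^{-1}\log(1/\varepsilon)$ and $N=\lambda^6\lceil\log\lambda\rceil$. □

**Remark 2.** The algorithm does not use $L$. The proof also allows the positive factors to change adversarially from one evaluation to the next.

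### 3.2. The method without inertia

We now drop $(A_2)$ and consider the Frank–Wolfe iteration

$$v_n\in\arg\min_{y\in K}\langle G(u_n),y\rangle,\qquad u_{n+1}=u_n+\gamma(v_n-u_n). \tag{9}$$

Since $K$ is a product, $v_n$ also minimizes $\langle A(u_n),\cdot\rangle$. If the $K_i$ are intervals and no component of $G(u_n)$ vanishes, (9) is exactly Algorithm 1 with all $\vartheta_{n,j}=0$.

**Theorem 2.** *Assume $(A_1)$, with arbitrary positive multipliers. For $0<\gamma\le\frac14$, every sequence generated by (9) from $u_0\in K$ satisfies*
$$\operatorname{Gap}(u_N)\le(1-\gamma)^N\operatorname{Gap}(u_0)+\frac{64LD^2}{\log(1/\gamma)}.$$

**Proof.** Normalize $L=D=1$ and put $q=1-\gamma$. Write

$$a_n=A(u_n),\qquad e_n=a_{n+1}-a_n,\qquad\phi_n=\operatorname{Gap}(u_n),\qquad\psi_n=\phi_{n+1}-q\phi_n.$$

Then $\|d_n\|,\|e_n\|\le\gamma$ and $\langle a_n,d_n\rangle=-\gamma\phi_n$. Consequently $\max_{y\in K}\langle a_n,u_{n+1}-y\rangle=q\phi_n$, so $|\psi_n|\le\gamma$. We improve this bound on average by using monotonicity at all time scales.

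*One interval.* For $I=\{k,\dots,k+\ell-1\}$, define

$$Q(I)=\frac12\sum_{j,l\in I}\operatorname{sign}(l-j)\langle e_l,d_j\rangle,\qquad S(I)=\gamma\sum_{l\in I}(k+\ell-1-l)\psi_l.$$

Summing first over $l$ shows that

$$Q(I)=\tfrac12\langle a_k+a_{k+\ell},u_{k+\ell}-u_k\rangle-\sum_{j\in I}\langle a_j+\tfrac12e_j,d_j\rangle.$$

We have $u_{k+\ell}-u_k=(1-q^\ell)(y-u_k)$ for some $y\in K$. By monotonicity, the first term is at least $\langle a_k,u_{k+\ell}-u_k\rangle\ge-(1-q^\ell)\phi_k$. Therefore

$$Q(I)+\frac{\ell\gamma^2}2\ge\gamma\sum_{j\in I}\phi_j-(1-q^\ell)\phi_k=\sum_{l\in I}(1-q^{k+\ell-1-l})\psi_l.$$

Since $|1-q^s-\gamma s|\le\gamma^2s^2/2$ for integers $s\ge0$, this gives

$$S(I)\le Q(I)+\tfrac12(\ell\gamma^2+\ell^3\gamma^3). \tag{10}$$

*All intervals of one length.* Fix a set $\mathcal W$ of $r$ consecutive nonnegative indices. In the definitions of $S$ and $Q$, replace $d_n,e_n,\psi_n$ by zero for all integers $n\notin\mathcal W$. Inequality (10) remains valid for the at most $r$ intervals contained in $\mathcal W$. At most $2\ell$ other intervals meet $\mathcal W$, and for each of them $|S(I)|,|Q(I)|\le\ell^2\gamma^2/2$. Summing over $k\in\mathbb Z$ yields

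$$\gamma\frac{\ell(\ell-1)}2\sum_{l\in\mathcal W}\psi_l\le\frac12\sum_{j,l\in\mathcal W}\operatorname{sign}(l-j)(\ell-|l-j|)_+\langle e_l,d_j\rangle+\frac r2(\ell\gamma^2+\ell^3\gamma^3)+2\ell^3\gamma^2. \tag{11}$$

*All lengths.* Divide (11) by $\ell^3$ and sum over $1\le\ell\le1/\gamma$. The double sum acquires the kernel $\operatorname{sign}(s)\chi(|s|)$, where

$$\chi(s)=\sum_{\ell\le1/\gamma}\frac{(\ell-s)_+}{\ell^3}\qquad(s\ge1).$$

This sequence is non-increasing and satisfies $0\le\chi(s)\le1/s$. For $0<\theta\le\pi$,

$$\Big|\sum_{s\ge1}\chi(s)\sin s\theta\Big|\le1+\pi.$$

Indeed, the terms with $s\le1/\theta$ contribute at most $1$. By Abel summation, the rest contribute at most $\theta/\sin(\theta/2)\le\pi$. Plancherel's theorem now shows that convolution with the kernel has norm at most $2(1+\pi)$ on square-summable $\mathbb E$-valued sequences.

Put $H=\sum_{\ell\le1/\gamma}(\ell-1)/\ell^2$. We have obtained

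$$\frac{\gamma H}2\sum_{l\in\mathcal W}\psi_l\le\Big(1+\pi+\frac{\pi^2}{12}+\frac12\Big)r\gamma^2+2\gamma.$$

Hence $\sum_{l\in\mathcal W}\psi_l\le(12r\gamma+4)/H$. Finally,

$$\phi_N-q^N\phi_0=\sum_{l=0}^{N-1}q^{N-1-l}\psi_l=\sum_{r\ge1}\gamma q^{r-1}\sum_{l=(N-r)_+}^{N-1}\psi_l\le\frac{16}H.$$

The result follows from $H\ge\frac12\log\frac1{2\gamma}\ge\frac14\log\frac1\gamma$. □

## 4. Solution for Problems with Uniformly Continuous Multipliers

Under $(A_3)$, the magnitudes of the observed gradients carry useful information. The next method needs an upper bound $L$ for the Lipschitz constant of $A$, but it needs neither $\kappa$ nor $\omega$.

**Algorithm 2** (Anchored extra-gradient method).

**Initialization:** Choose $u_0\in K$. Set $\gamma_n=2/(n+2)$ and $\zeta_n=n/(2L)$.

**Step 1:** Compute
$$y_n=P_K(u_0-\zeta_nG(u_n)),\qquad t_n=u_n+\gamma_n(y_n-u_n).$$

**Step 2:** Compute
$$v_n=P_K(u_0-\zeta_{n+1}G(t_n)),\qquad u_{n+1}=u_n+\gamma_n(v_n-u_n).$$
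Increase $n$ by one and return to Step 1.

For the analysis, put $\alpha_n=n(n+1)/2$, $\beta_n=L(n+1)$, and

$$R_x(y)=\frac12\sum_iw_i(x)\|y_i-u_{0,i}\|^2,\qquad V_n=\max_{y\in K}\{\alpha_n\langle A(u_n),u_n-y\rangle-\beta_nR_{u_n}(y)\}.$$

The function $R_x$ is $1$-strongly convex. For $x,x',y\in K$,

$$0\le R_x(y)\le\frac{\kappa D^2}2,\qquad|R_x(y)-R_{x'}(y)|\le\frac{D^2}2\omega(\|x-x'\|). \tag{12}$$

**Lemma 6.** *Under $(A_1)$ and $(A_3)$, we have $V_{n+1}\le V_n+\beta_{n+1}D^2\omega(\gamma_nD)$.*

**Proof.** Minimizing separately over each $K_i$ shows that

$$P_K(u_0-\zeta G(x))=\arg\min_{y\in K}\{\zeta\langle A(x),y\rangle+R_x(y)\}.$$

Since $\zeta_n=\alpha_n/\beta_n$, the maximum defining $V_n$ is attained at $y_n$. Strong concavity gives

$$V_n\ge\alpha_n\langle A(u_n),u_n-v_n\rangle-\beta_nR_{u_n}(v_n)+\frac{\beta_n}2\|v_n-y_n\|^2. \tag{13}$$

The corresponding optimality property of $v_n$ gives, for every $y\in K$,

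$$\begin{aligned}
&\alpha_{n+1}\langle A(u_{n+1}),u_{n+1}-y\rangle-\beta_{n+1}R_{t_n}(y)\\
&\quad\le\alpha_{n+1}\langle A(u_{n+1}),u_{n+1}-v_n\rangle-\beta_{n+1}R_{t_n}(v_n)\\
&\qquad+\alpha_{n+1}\langle A(u_{n+1})-A(t_n),v_n-y\rangle-\frac{\beta_{n+1}}2\|v_n-y\|^2.
\end{aligned} \tag{14}$$

We have $\alpha_{n+1}\|A(u_{n+1})-A(t_n)\|\le\beta_n\|v_n-y_n\|$. Thus the last line of (14) is at most $\frac{\beta_n}2\|v_n-y_n\|^2$.

Next, $\alpha_{n+1}(u_{n+1}-v_n)=\alpha_n(u_n-v_n)$, and monotonicity gives $\langle A(u_{n+1})-A(u_n),u_n-v_n\rangle\le0$. By (13), the right side of (14) is at most

$$V_n+\beta_nR_{u_n}(v_n)-\beta_{n+1}R_{t_n}(v_n)\le V_n+\tfrac12\beta_{n+1}D^2\omega(\gamma_nD).$$

By (12), replacing $R_{t_n}(y)$ with $R_{u_{n+1}}(y)$ on the left costs at most another $\frac12\beta_{n+1}D^2\omega(\gamma_nD)$. Maximizing over $y$ proves the lemma. □

**Theorem 3.** *Assume $(A_1)$ and $(A_3)$. For every $N\ge1$, Algorithm 2 satisfies*
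$$\operatorname{Gap}(u_N)\le LD^2\Big(\frac\kappa N+2\omega\Big(\frac{2D}N\Big)\Big).$$
*All weak cluster points of $\{u_n\}$ are solutions. If the multipliers are $\Lambda$-Lipschitz, then $\operatorname{Gap}(u_N)\le(\kappa+4\Lambda D)LD^2/N$.*

**Proof.** We have $V_0=0$. By concavity, $s\mapsto s\,\omega(2D/s)$ is non-decreasing. Lemma 6 therefore gives

$$V_N\le LD^2N(N+1)\,\omega\Big(\frac{2D}{N+1}\Big).$$

By (12), $\alpha_N\operatorname{Gap}(u_N)\le V_N+\beta_N\kappa D^2/2$. Divide by $\alpha_N$ and apply Lemma 1. □

**Remark 3.** In unrestricted dimension, deterministic first-order methods cannot improve the order $1/N$ even for convex–concave games [21], where $w_i\equiv1$. For fixed $\kappa$ and $\Lambda D$, the unknown multipliers thus cost only a constant factor.

## 5. Examples

### 5.1. Example 1: the Nash–Cournot model

In the model of [1], firm $i$ chooses $u_i$ in a compact interval and earns

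$$F_i(u)=(\phi_i-\psi_iS)u_i-c_i(u_i),\qquad S=\sum_ju_j,\qquad\psi_i>0.$$

Assume that the costs $c_i$ are convex with Lipschitz second derivatives. Let firm $i$ maximize $U_i(F_i)$ for an unknown differentiable utility with $U_i'>0$. Its negative marginal utility is a positive multiple of

$$A_i(u)=S+u_i+\frac{c_i'(u_i)-\phi_i}{\psi_i}.$$

The operator $A$ is $1$-strongly monotone. By Theorem 1 and Lemma 1, the firms can approximate the equilibrium in mean square at a polynomial rate, using only the signs of their marginal utilities.

The problem need not be pseudo-monotone, even with linear utilities. Take two firms with $U_i(s)=s$, zero costs, $\psi=(1,15)$, $\phi=3\psi$ and $K=[0,2]^2$. The unique solution is $u^*=(1,1)$. At $u=(\frac32,\frac78)$ we have $\langle G(u),u-u^*\rangle=-\frac1{32}$. Thus the Minty condition, which requires this quantity to be nonnegative on $K$, fails. So does pseudo-monotonicity.

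### 5.2. Example 2: failure of the extra-gradient method

On $K=[-1,1]^2$, consider the zero-sum game with costs $\theta_1=u_1u_2=-\theta_2$. Let each player replace its cost $\theta$ by $\theta-\theta^2/4$, an increasing transformation on $[-1,1]$. Then

$$G(u)=\Big(\big(1-\tfrac12u_1u_2\big)u_2,\ -\big(1+\tfrac12u_1u_2\big)u_1\Big).$$

Theorems 1–3 apply with $A(u)=\frac32(u_2,-u_1)$. The unique solution is $0$, and $\langle G(u),u\rangle=-u_1^2u_2^2$.

In polar coordinates $(r,\alpha)$, the flow $\dot u=-G(u)$ satisfies

$$\frac{d(r^2)}{dt}=\frac{r^4}4(1-\cos4\alpha),\qquad\dot\alpha=1+O(r^2).$$

The polynomial $V=r^2+\frac1{16}r^4\sin4\alpha$ is comparable to $r^2$ on $K$, and its derivative along the flow is $r^4/4+O(r^6)$.

Fix $u_0\ne0$ and a small $a>0$ with $2a<V(u_0)$. On $\{a\le V\le2a\}$, an extra-gradient step of size $\zeta$ equals $u-\zeta G(u)+O(\zeta^2)$, so it increases $V$ when $\zeta$ is small. Everywhere on $K$, a step changes $V$ by $O(\zeta)$. Hence $V(u_n)\ge a$ for all $n$ and all sufficiently small $\zeta$, and the iterates stay away from the solution.

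Now add an independent player with gradient $Bu_3$ on $[-1,1]$. For large $B$, every step size below the reciprocal of the Lipschitz constant is small enough for this failure to occur.

### 5.3. Example 3: the cost of removing inertia

**Theorem 4.** *For every $0<\gamma\le\frac16$, there are a cube $K$, a linear monotone operator $G=A$ with $\|A\|\le L=32$, and a point $u_0\in K$ with the following property. Along the iteration (9), no component of $A(u_n)$ vanishes, and*
$$\operatorname{Gap}(u_n)\ge\frac{LD^2}{768\log(1/\gamma)}\qquad\text{for all }n.$$

**Proof.** Choose $J\ge1$ so that $P=2\cdot3^J$ satisfies $\frac13<\gamma P\le1$. The players are the pairs $(j,p)$ with $0\le j<J$ and $p\in\mathbb Z/P\mathbb Z$. Each has strategy set $[-1,1]$, so $D^2=4JP$. Let $T$ be the shift $(Tx)_j(p)=x_j(p+1)$. Write

$$P_j=P/3^j,\qquad\theta_j=2\pi/P_j\le\pi/3,\qquad\tau=p+\tfrac12.$$

Since $P_j$ is even, $s_j(p)=\operatorname{sign}\sin(\theta_j\tau)$ never vanishes. Define

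$$x=-\gamma\sum_{r\ge1}(1-\gamma)^{r-1}T^{-r}s.$$

Then $x\in K$ and $Tx=(1-\gamma)x-\gamma s$.

Set $c_{-1}=0$ and $c_j=c_{j-1}+2\gamma/\sin\theta_j$. Since $\sin\theta_j\ge4\cdot3^j/P$, we have $0<c_j\le\frac34$ for $0\le j<J$. Define

$$\begin{aligned}
a_j(p)&=\gamma P_j\sin(\theta_j\tau)\big(1+c_j\sin(2\theta_j\tau)\big)\\
&=\gamma P_j\Big(\sin(\theta_j\tau)+\frac{c_j}2\cos(\theta_j\tau)-\frac{c_j}2\cos(3\theta_j\tau)\Big).
\end{aligned}$$

Thus $\operatorname{sign}a=s$. We construct a monotone linear $A$ with $AT^nx=T^na$ for all $n$.

Decompose vectors into their orthogonal real Fourier components in $p$, denoted by a superscript $(\nu)$. We have $3\theta_j=\theta_{j+1}$ for $j<J-1$, and $\cos(3\theta_{J-1}\tau)=\cos(\pi\tau)=0$. Hence the only frequencies in $a$ are $\theta_0,\dots,\theta_{J-1}$.

For $\nu\in\{\theta_j,3\theta_j\}$ with $\nu<\pi$, summation over a half-period gives
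$$s_j^{(\nu)}=\frac{4\sin\nu\tau}{P_j\sin(\nu/2)}.$$
With $\rho_\nu=|e^{\mathrm i\nu}-1+\gamma|$, the equation for $x$ then gives

$$x_j^{(\nu)}=\frac{4\gamma}{P_j\sin(\nu/2)\rho_\nu^2}\big((1-\cos\nu-\gamma)\sin\nu\tau+\sin\nu\cos\nu\tau\big).$$

At $\nu=\theta_j$, only row $j$ and, if $j\ge1$, row $j-1$ of $a$ contribute. Therefore $\langle a^{(\nu)},x^{(\nu)}\rangle$ is a positive multiple of

$$1-\cos\nu-\gamma+\tfrac12(c_j-c_{j-1})\sin\nu=1-\cos\nu\ge0.$$

The Euclidean norm of the amplitudes of these rows of $a^{(\nu)}$ is at most $2\gamma P_j$. Since $P_j\sin(\nu/2)\le\pi$ and $\rho_\nu\le(2\pi+1)/P_j$, the amplitude of $x_j^{(\nu)}$ is at least $\gamma P_j/8$. Thus $\|a^{(\nu)}\|\le16\|x^{(\nu)}\|$.

For a real polynomial $Q$, the operator $Q(T)$ acts at frequency $\nu$ as $|Q(e^{\mathrm i\nu})|$ times an orthogonal map. It follows that

$$\langle Q(T)a,Q(T)x\rangle\ge0,\qquad\|Q(T)a\|\le16\|Q(T)x\|.$$

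Hence $A_0Q(T)x=Q(T)a$ defines a monotone linear map of norm at most $16$ on the span of the vectors $T^nx$. Let $\Pi$ be the orthogonal projection onto that span, and put

$$B=A_0\Pi,\qquad A=B-B^*(I-\Pi).$$

Then $A$ extends $A_0$, $\|A\|\le32$, and $\langle Ay,y\rangle=\langle A_0\Pi y,\Pi y\rangle\ge0$.

Starting from $u_0=x$, the iteration (9) gives $u_n=T^nx$. Consequently

$$\operatorname{Gap}(u_n)=\langle a,x\rangle+\|a\|_1\ge\sum_pa_0(p)\sin(\theta_0\tau)=\frac{\gamma P^2}2\ge\frac{D^2}{24J}.$$

Since $J\le\log(1/\gamma)$, the proof is complete. □

These operators satisfy $(A_2)$. For $\gamma=\lambda^{-6}$, Algorithm 1 without its inertial term therefore keeps a normalized gap of order $1/\log(1/\gamma)$ forever. With the inertial term, the same step and starting point give an expected normalized gap of $O(\gamma^{1/6}\log(1/\gamma))$.

## 6. Conclusions

Unknown player-wise factors can destroy the hypotheses on which extra-gradient methods rely. Nevertheless, Lipschitz monotone games on bounded product sets remain solvable at dimension-free rates. The rate is polynomial if the hidden operator has a Lipschitz derivative, and it has the optimal order if the multipliers are Lipschitz and bounded away from zero. When only signs are observed, random inertia gives a provable gain over the same iteration without inertia.

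Several questions remain open. Theorem 4 concerns one method, so it does not exclude a polynomial algorithm under $(A_1)$ alone. We do not claim that the exponent in Theorem 1 is optimal. We control the gap, but do not prove convergence of the whole sequence when there are several solutions. Finally, our proofs require the hidden operator to be monotone and do not cover a general pseudo-monotone one.

## References

1. Rehman, H.u.; Kumam, P.; Kumam, W.; Shutaywi, M.; Jirakitpuwapat, W. The inertial sub-gradient extra-gradient method for a class of pseudo-monotone equilibrium problems. *Symmetry* **2020**, *12*, 463.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
3. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
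4. Rosen, J.B. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* **1965**, *33*, 520–534.
5. Dang, C.D.; Lan, G. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* **2015**, *60*, 277–310.
6. Anagnostides, I.; Farina, G.; Sandholm, T.; Zhang, B.H. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.
7. Sakos, I.; Vlatakis-Gkaragkounis, E.V.; Mertikopoulos, P.; Piliouras, G. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. In *NeurIPS*, 2023.
8. Hajiaghayi, M.; Mahdavi, M. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.
9. Hammond, J.H. Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms. Ph.D. Thesis, MIT, 1984.
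10. Hofbauer, J.; Sandholm, W.H. Stable games and their dynamics. *J. Econ. Theory* **2009**, *144*, 1665–1693.
11. Benaïm, M.; Hofbauer, J.; Sorin, S. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* **2005**, *44*, 328–348.
12. Gidel, G.; Jebara, T.; Lacoste-Julien, S. Frank–Wolfe algorithms for saddle point problems. In *AISTATS*, 2017.
13. Chen, Z.; Mazumdar, E. Last-iterate convergence for generalized Frank–Wolfe in monotone variational inequalities. In *NeurIPS*, 2024.
14. Daskalakis, C.; Pan, Q. A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, 2014.
15. Li, Z.; Tewari, A. Sampled fictitious play is Hannan consistent. *Games Econ. Behav.* **2018**, *109*, 401–412.
16. Duchi, J.; Hazan, E.; Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* **2011**, *12*, 2121–2159.
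17. Yoon, T.; Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *ICML*, 2021.
18. Nesterov, Y. Excessive gap technique in nonsmooth convex minimization. *SIAM J. Optim.* **2005**, *16*, 235–249.
19. Kinderlehrer, D.; Stampacchia, G. *An Introduction to Variational Inequalities and Their Applications*; Academic Press: New York, NY, USA, 1980.
20. Carbery, A.; Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **2001**, *8*, 233–248.
21. Ouyang, Y.; Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **2021**, *185*, 1–35.
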